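# Undirected I-maps: A Dichotomy for Construction from Independence Tests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A minimal undirected I-map of a graphoid can be found with one independence test per pair of variables. Verma and Pearl asserted, without proof, that no effective construction exists for databases or for distributions with zeros, where the intersection axiom fails. This paper determines which axioms make construction from independence tests effective. It covers every class of semi-graphoids that contains graph separation and is closed under conjunction and substitution. If the class obeys some level of an explicit chain of weakened intersection axioms, the first being level $k$, then the number of tests needed on $n$ variables lies between $\Omega(n^k)$ and $n^{k+1}$. Otherwise it is $\Omega(2^{n/2})$.

For semi-graphoids, finite distributions and database relations, the number of tests equals, within polynomial factors, the largest number of minimal separators of a graph on $n$ nodes. In these classes, a deterministic procedure that always returns an I-map after $q$ tests can be forced to return $\Omega(n^2/\log q)$ links although $3n/2$ suffice. When the model is given explicitly, finding a minimal I-map is NP-hard for causal networks with parity mechanisms, and polynomial for tables listed row by row.

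## INTRODUCTION

Graphical models are often built by asking questions of the form "does $Z$ render $X$ and $Y$ independent?" A positive answer is written $I(X,Z,Y)$. Here $X$, $Y$ and $Z$ are disjoint subsets of a set $V$ of $n$ variables, juxtaposition denotes union, and the statement is true whenever $X$ or $Y$ is empty. A *model* is a set of such statements, and one question about a model is a *test*. Probabilistic independence [Dawid, 1979] and embedded multivalued dependence (EMVD) in databases [Fagin, 1977] give *semi-graphoids*, that is, models which obey:

| | | |
|---|---|---|
| symmetry | $I(X,Z,Y)\Rightarrow I(Y,Z,X)$ | (1.a) |
| decomposition | $I(X,Z,YW)\Rightarrow I(X,Z,Y)$ | (1.b) |
| weak union | $I(X,Z,YW)\Rightarrow I(X,ZY,W)$ | (1.c) |
| contraction | $I(X,Z,Y)\ \&\ I(X,ZY,W)\Rightarrow I(X,Z,YW)$ | (1.d) |

Strictly positive distributions give *graphoids*, which also obey

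$$\text{intersection}\qquad I(X,ZY,W)\ \&\ I(X,ZW,Y)\Rightarrow I(X,Z,YW).\tag{2}$$

A graph is an *I-map* of a model if each of its separations is an independence of the model. It is *minimal* if deleting any link destroys this property. A graphoid has a unique minimal undirected I-map, which links two variables exactly when they are dependent given all the others [Pearl and Paz, 1985]. For directed acyclic graphs, axioms (1) alone yield a minimal I-map in polynomially many tests [Verma and Pearl, 1988]. Part of the case made there for directed graphs is the remark that, without (2), even one minimal undirected I-map cannot be constructed effectively.

That remark raises two questions: whether it is true, and how much of (2) is really needed. The answer to the second is the following chain of axioms, in which $k\ge1$, $A=A_0\cdots A_k$ and $B=B_0\cdots B_k$:

$$k\text{-intersection}\qquad \big[\,I(A-A_i,\,ZA_i,\,B)\ \&\ I(A,\,ZB_i,\,B-B_i)\ \text{ for all } 0\le i\le k\,\big]\Rightarrow I(A,Z,B).\tag{3}$$

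Intersection implies level 1. In a semi-graphoid each level implies the next, as one sees by merging two blocks on each side and using weak union.

The main result, Theorem 2, concerns classes of semi-graphoids with three closure properties. These include every class defined by rules of the above form that graph separation obeys. Polynomially many tests suffice for such a class if and only if it obeys some level of (3), and otherwise exponentially many are needed. Later sections determine the cost for distributions and databases, the price of a sparse I-map that need not be minimal, and the effect of giving the model explicitly.

The closest earlier lower bound shows that verifying a given directed graph with hidden variables can take exponentially many tests [Geiger, Paz and Pearl, 1994]. Tests have also been counted under the promise of a perfect map, for directed graphs [Zhang, Shiragur and Uhler, 2024], [Franquesa Monés, Zhang and Uhler, 2026] and for undirected graphs with tests of bounded size [Korhonen, Fomin and Parviainen, 2024]. The lower bounds below use the same adversary principle as that work. The graphs on which the local and global Markov properties agree were characterized by [Matúš, 1992]. Corollary 2 answers the corresponding question for axioms.

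## UNDIRECTED GRAPHS

From here on graphs are undirected and models are semi-graphoids. Symmetry is used without mention. The set of separations of a graph $G$ is the model $M_G$. The neighbors of $A$ outside $A$ form the set $N(A)$, and $R(A)=V-A-N(A)$. A link *crosses* a pair $(A,B)$ of disjoint sets if it has one end in each.

Write $\langle A,B\rangle$ for $I(A,V-AB,B)$. By weak union, $\langle A,B\rangle$ implies $\langle A',B'\rangle$ whenever $A'\subseteq A$ and $B'\subseteq B$. Call $(A,B)$ a *tie* if $\langle A,B\rangle$ fails while $\langle A-v,B-v\rangle$ holds for every $v\in AB$. The *width* of the tie is $\min(|A|,|B|)$.

**Lemma 1:** A graph $G$ is an I-map of $M$ if and only if every tie of $M$ is crossed by a link of $G$.

**Proof:** An uncrossed tie is a separation of $G$ that fails in $M$. Conversely, let $Z$ separate $X$ from $Y$ while $I(X,Z,Y)$ fails. Let $A$ be the union of the components of $G-Z$ that meet $X$, and let $B=V-AZ$. No link crosses $(A,B)$, and $\langle A,B\rangle$ fails by decomposition. Remove variables from $A$ and $B$ for as long as the statement continues to fail. What remains is an uncrossed tie. QED.

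Say that $W$ *detaches* a set $F\subseteq V-W$ if $I(F,W,V-WF)$. The next fact is the union rule for multivalued dependencies [Beeri, Fagin and Howard, 1977].

**Lemma 2:** If $W$ detaches two disjoint sets $F$ and $F'$, then it detaches their union.

**Proof:** Let $O=V-WFF'$. Decomposition gives $I(F,W,O)$, weak union gives $I(F',WF,O)$, and contraction gives $I(FF',W,O)$. QED.

A minimal I-map can be constructed by *pruning*: start from the complete graph, visit each link once, and delete it if the result is still an I-map. A subgraph of a graph that is not an I-map cannot be an I-map. Hence a retained link never becomes deletable, and the final graph is minimal. The whole difficulty lies in deciding each deletion.

**Theorem 1:** If every tie of $M$ has width at most a given $k\ge 1$, then a minimal I-map can be found with at most $n^{k+1}$ tests, in time polynomial in $n$ for fixed $k$. This applies whenever $M$ obeys $k$-intersection.

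**Proof:** Let $G$ be the current I-map, let $uv$ be the link visited, and let $G'=G-uv$. Test $\langle A,R(A)\rangle$, with $R$ taken in $G'$, for every set $A$ of at most $k$ variables that contains exactly one of $u$ and $v$. There are at most $2n^{k-1}$ such sets.

If $G'$ is an I-map, all these tests succeed. If it is not, some tie $(A,B)$ is uncrossed in $G'$, and we may suppose $|A|\le k$. The tie is crossed in $G$, so $A$ contains exactly one of $u$ and $v$. Since $B\subseteq R(A)$, the test for $A$ fails. Each deletion is thus decided correctly, and pruning uses at most $\binom n2\, 2n^{k-1}\le n^{k+1}$ tests.

For the last assertion, suppose that a tie $(A,B)$ has width greater than $k$. Divide each side into $k+1$ nonempty blocks and put $Z=V-AB$. The antecedents of (3) follow from the definition of a tie by weak union, while the consequent fails. QED.

The hypothesis holds for many distributions with zeros. Call a configuration *possible* if it has positive probability.

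**Corollary 1:** Let $P$ be a distribution on finite domains. Suppose that any two possible configurations are joined by a sequence of possible configurations in which each step changes at most $k$ variables, and no step changes a variable on which the two ends agree. Then $n^{k+1}$ tests suffice to find a minimal I-map of $P$.

**Proof:** Suppose that $(A,B)$ is a tie with $|A|>k$. Fix a value $z$ of $V-AB$, and consider the matrix $P(a,b,z)$ with rows $a$ and columns $b$. If $a$ and $a'$ agree on some $v\in A$, their rows are linearly dependent, because $\langle A-v,B\rangle$ holds.

Take possible configurations in two nonzero rows and join them by a sequence as in the hypothesis. The value $z$ stays fixed, every row visited is nonzero, and consecutive configurations agree on some variable of $A$. All nonzero rows are therefore proportional. As this is true for every $z$, the statement $\langle A,B\rangle$ holds, a contradiction. QED.

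## THEORIES OF INDEPENDENCE

A *theory* is a class $\mathcal T$ of semi-graphoids on finite sets with three properties.

* *Graphs.* Every $M_G$ belongs to $\mathcal T$.
* *Conjunction.* If two members have the same variables, then the statements common to both form a member.
* *Substitution.* Let $C$ and $U_v$, for $v\in V$, be disjoint and possibly empty sets of variables of a member. Write $U_X=\bigcup_{v\in X}U_v$. Then the statements $(X,Z,Y)$ for which $I(U_X,CU_Z,U_Y)$ holds form a member on $V$.

Axiom systems give theories. Call an implication a *rule* if it has finitely many antecedents and one consequent, its entries are unions of letters that stand for disjoint and possibly empty sets, and one letter $Z$ occurs in every middle entry. Axioms (1), (2) and (3) are rules. A rule is preserved by conjunction. It is also preserved by substitution, since $C$ can be absorbed into $Z$. Thus, for any set of rules that graph separation obeys, the semi-graphoids obeying them form a theory.

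Distributions on finite domains also form a theory, and so do nonempty finite relations under EMVD. Conjunction is realized by the direct product, in which each variable carries a pair of values [Fagin, 1982], [Geiger and Pearl, 1993]. Substitution is realized by grouping variables, conditioning on each possible value of $C$, and taking the product of the results.

To obtain graphs, use the classical counterexamples with identical variables (see [Lauritzen, 1996]). Let the variables of a set $S$ all equal one fair bit, and let the others be constant. Both as a distribution and as a relation, this gives the *copy model* $K_S$, in which

$$I(X,Z,Y)\text{ fails}\iff S\text{ meets both }X\text{ and }Y\text{ and misses }Z.\tag{4}$$

The conjunction of $K_S$ over all connected sets $S$ of $G$ is $M_G$.

The *order* of a theory is the least $k\ge 1$ such that all its members obey $k$-intersection. It is infinite if there is no such $k$. By (4), an instance of (3) is violated in $K_S$ exactly when $S$ misses $Z$ and meets all $2k+2$ blocks. So $K_S$ obeys level $k$ exactly when $|S|\le 2k+1$. It follows that the theory defined by level $k$ has order exactly $k$, and that semi-graphoids, distributions and relations have infinite order.

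Let $Q_{\mathcal T}(n)$ be the least number of tests with which a procedure can find a minimal I-map of every member of $\mathcal T$ on $n$ variables. Tests may involve sets of any size. The upper bounds on $Q_{\mathcal T}$ below are attained deterministically. The lower bounds hold even for randomized procedures that err with probability at most $1/3$.

**Lemma 3:** Let $M_1,\dots,M_m\subseteq M_G$ be models of which $G$ is not an I-map. Suppose that each statement of $M_G$ is missing from at most $r$ of them. A procedure that returns a minimal I-map with probability at least $2/3$, on $M_G$ and on each $M_j$, makes at least $m/(3r)$ tests on $M_G$ in expectation.

**Proof:** Every link of $G$ is a tie of $M_G$, so $G$ is the only minimal I-map of $M_G$. The procedure therefore returns $G$ with probability at least $2/3$ on $M_G$, and at most $1/3$ on $M_j$. With the same random choices, the two runs coincide unless the run on $M_G$ tests a statement of $M_G-M_j$. That event has probability at least $1/3$. Sum over $j$, noting that each test accounts for at most $r$ values of $j$. QED.

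**Lemma 4:** Let $\mathcal T$ have order at least $j$, and let $A,B\subseteq V$ be disjoint nonempty sets of size at most $j$. Then $\mathcal T$ has a member $L_{A,B}$ on $V$ in which:

1. the truth of a statement depends only on the intersections of its entries with $AB$;
2. $I(A,\emptyset,B)$ fails;
3. $I(A-v,\,v,\,B-v)$ holds for every $v\in AB$.

**Proof:** For $j=1$, take the separation model of the graph whose only link joins $A$ to $B$.

For $j>1$, some member violates an instance of (3) at level $j-1$, which has $j$ blocks on each side. Merge the blocks of the first side into $|A|$ groups and those of the second into $|B|$ groups, each group containing at least one block. Substitute these groups for the variables of $A$ and $B$, substitute empty sets for the other variables, and take for $C$ the set $Z$ of the instance. Property 1 is immediate. Property 2 is the failure of the consequent, and property 3 follows from the antecedents by weak union. QED.

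**Theorem 2:** Let $\mathcal T$ be any theory.

(a) If $\mathcal T$ has finite order $k$, then $\ \tfrac13\lfloor n/2k\rfloor^{k}\le Q_{\mathcal T}(n)\le n^{k+1}$ for $n\ge 2k$.

(b) If $\mathcal T$ has infinite order, then $\ Q_{\mathcal T}(n)\ge\tfrac13\big(2^{\lfloor n/2\rfloor}-2\big)$ for $n\ge4$.

**Proof:** The upper bound is Theorem 1. For the lower bounds, let $G$ consist of a left clique, a right clique and some links between them. Any variables left over are linked to all other nodes. Call $(A,B)$ *tight* if $A$ is a nonempty subset of the left clique, $B$ is a nonempty subset of the right clique, no link crosses $(A,B)$, and every other node has neighbors in both $A$ and $B$.

For a tight pair whose sides are no larger than the order of $\mathcal T$, put $M_{A,B}=M_G\cap L_{A,B}$. This model belongs to $\mathcal T$. By properties 1 and 2, $\langle A,B\rangle$ fails in it, so $G$ is not one of its I-maps.

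Suppose that a statement $(X,W,Y)$ of $M_G$ fails in $L_{A,B}$. Then $X$ and $Y$ both meet $AB$. A clique cannot meet both $X$ and $Y$, so we may assume that $X\cap AB\subseteq A$ and $Y\cap AB\subseteq B$. If $W$ contained some $v\in AB$, the statement would follow from properties 1 and 3 by weak union and decomposition. Hence $W$ misses $AB$. Every other node has neighbors in both $A$ and $B$, so it must lie in $W$, or else it would connect $X$ to $Y$. Thus $W=V-AB$, and the statement determines the tight pair. Lemma 3 applies with $r=1$, and it remains to supply many tight pairs.

**case-1:** The order is $k$. Let $t=\lfloor n/2k\rfloor$. Take left nodes $a_{i,x}$ and right nodes $b_{i,x}$, for $1\le i\le k$ and $1\le x\le t$. Link $a_{i,x}$ to $b_{j,y}$ exactly when $i=j$ and $x\ne y$. For each sequence $x_1,\dots,x_k$, put
$$A=\{a_{i,x_i}:1\le i\le k\},\qquad B=\{b_{i,x_i}:1\le i\le k\}.$$
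No link crosses this pair. If $x\ne x_i$, then $a_{i,x}$ is linked to $b_{i,x_i}$, and $b_{i,x}$ to $a_{i,x_i}$. So these are $t^k$ tight pairs with sides of size $k$.

**case-2:** The order is infinite. Let $t=\lfloor n/2\rfloor$. Take left nodes $a_1,\dots,a_t$ and right nodes $b_1,\dots,b_t$, and link $a_i$ to $b_i$. For each nonempty proper subset $T$ of the indices, the sets $\{a_i:i\in T\}$ and $\{b_i:i\notin T\}$ form a tight pair. There are $2^t-2$ of them. QED.

No theory, therefore, has a cost between polynomial and exponential. The same chain of axioms also says exactly when local statements imply the global Markov property.

**Corollary 2:** A theory obeys $k$-intersection if and only if, for each of its members and each graph $G$, the statements $\langle F,R(F)\rangle$ with $|F|\le k$ imply that $G$ is an I-map. In particular, the local Markov property implies the global one throughout a theory exactly when its order is 1.

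**Proof:** Under $k$-intersection, an uncrossed tie has a side $F$ with $|F|\le k$, and then $\langle F,R(F)\rangle$ fails. If the order exceeds $k$, take $|A|=|B|=k+1$ and $V=AB$, and let $G$ consist of disjoint cliques on $A$ and $B$. By property 3, $L_{A,B}$ satisfies all the stated local conditions. By property 2, $G$ is not an I-map of it. QED.

## PROBABILISTIC AND DATABASE DEPENDENCIES

For the theories of main interest, the exponential cost can be determined more closely. A *minimal $u$–$v$ separator* is a set that separates $u$ from $v$ and has no proper subset that does so. Let $s(G)$ count the sets that are minimal separators of some two nodes of $G$, and let $s(n)$ be the maximum of $s(G)$ over graphs on $n$ nodes. It is known that $s(n)=\Omega(1.4457^n)$ [Gaspers and Mackenzie, 2018] and $s(n)=O(1.6181^n)$ [Fomin and Villanger, 2012].

The next theorem gives an exact rule for deleting a link, valid for every semi-graphoid.

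**Theorem 3:** Let $G$ be an I-map of a semi-graphoid, let $uv$ be one of its links, and let $G'=G-uv$. Then $G'$ is an I-map if and only if $I(u,Z,v)$ holds for every minimal $u$–$v$ separator $Z$ of $G'$.

**Proof:** Necessity is clear. For sufficiency we first show:

$(*)$ If $W$ separates $u$ from $v$ in $G'$ and $I(u,W,v)$ holds, then $W$ detaches every component of $G'-W$.

Let $C$ and $D$ be the components containing $u$ and $v$, and let $O=V-WCD$. The other components are also components of $G-W$, so they are detached. The statements
$$I(u,\,Wv,\,D-v),\qquad I(C-u,\,Wu,\,D),\qquad I(C,\,WD,\,O)$$
are separations of $G$, so they hold. Starting from $I(u,W,v)$ and contracting with them in turn gives $I(u,W,D)$, then $I(C,W,D)$, then $I(C,W,DO)$. Thus $C$ is detached, and likewise $D$.

Now suppose that a tie $(A,B)$ is uncrossed in $G'$. It is crossed by $uv$, so $W=V-AB$ separates $u$ from $v$ in $G'$. Choose a minimal $u$–$v$ separator $Z\subseteq W$. By the hypothesis and $(*)$, $Z$ detaches the component of $u$ in $G'-Z$. Moving $W-Z$ into the middle entry by weak union, and then using decomposition, gives $I(u,W,v)$. By $(*)$ again, $W$ detaches every component of $G'-W$. The set $A$ is a union of such components, so Lemma 2 gives $\langle A,B\rangle$, a contradiction. QED.

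**Theorem 4:** If a theory $\mathcal T$ contains all copy models, as do the theories of semi-graphoids, of finite distributions and of relations, then
$$\frac{2\,s(n)}{3n}\ \le\ Q_{\mathcal T}(n)\ \le\ \binom n2 s(n).$$
Moreover, for every graph $G$, a procedure that is correct on $\mathcal T$ makes at least $2s(G)/(3n)$ tests on $M_G$ in expectation.

**Proof:** Pruning with Theorem 3 gives the upper bound.

For the lower bound, let $Z$ be a minimal separator of two nodes of $G$, and let $A$ and $B$ be their components in $G-Z$. Minimality gives $N(A)=N(B)=Z$. Fix one such pair for each $Z$ and put $M_Z=M_G\cap K_{AB}$. The graph $G$ is not an I-map of $M_Z$.

Suppose that a statement $(X,W,Y)$ of $M_G$ is missing from $M_Z$. By (4), $W$ misses $AB$, while $X$ and $Y$ both meet it. Since $A$ and $B$ are connected, $W$ must separate $A$ from $B$. Hence $Z\subseteq W$, and $A$ and $B$ are components of $G-W$. Different separators use different components, because a component determines its set of neighbors. There are at most $n$ components, so the statement is missing from at most $n/2$ of the models $M_Z$. Apply Lemma 3. QED.

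Minimal separators can be listed in polynomial time per separator [Kloks and Kratsch, 1998], so the running time of pruning is also $s(n)$ times a polynomial.

The hard instances can be very simple. Two nodes joined by $t$ disjoint paths, each with three inner nodes, form a graph of treewidth two with at least $3^t$ minimal separators.

Large domains are not needed either. A strictly positive distribution that is multivariate totally positive of order two has exactly the independencies shown by its pairwise graph [Fallat et al., 2017]. A ferromagnetic Ising model on $G$ therefore realizes $M_G$, and its product with one copy model has at most four values per variable. The lower bounds of Theorem 4 and of Theorem 5 below thus apply to procedures that need only be correct for four-valued variables.

## SPARSE I-MAPS

One might give up minimality and ask only for an I-map with few links. The next theorem shows that polynomially many tests then improve on the complete graph by only a logarithmic factor in the worst case. Part (b) shows that this trade-off is tight on graphoids of bounded degree, for a procedure that may not assume its input to be a graphoid.

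**Theorem 5:**

(a) There is a constant $c>0$ and, for every large even $n$, a graph $G$ of degree three with the following property. Suppose that a deterministic procedure returns an I-map of every member of a theory containing all copy models, and that it makes at most $q\ge2$ tests on $M_G$. Then its output on $M_G$ has at least $cn^2/\log q$ links.

(b) For fixed $d\ge2$ and $n^3\le q\le2^n$, there is a deterministic procedure that makes at most $q$ tests and returns an I-map of every semi-graphoid. Its output has $O(n^2/\log q)$ links whenever the input is a graphoid whose minimal I-map has degree at most $d$.

**Proof of (a):** For every large even $n$ there is a 3-regular graph $G$ whose random-walk matrix $T$ has all eigenvalues but the first at most $0.95$ in absolute value [Friedman, 2008], [Bordenave, 2020]. Put $\rho=0.975$ and $\mu=(1-\sqrt\rho)/2$. Let $\ell$ be the least integer with $\rho^{\ell/2}<1/(8q)$, so that $\ell=O(\log q)$.

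Let $H$ be the output on $M_G$ and let $h$ be its number of links. Since $H$ contains $G$, we have $h\ge3n/2$. Let $A$ and $B$ be the sets visited by two independent random walks of $\ell$ steps on $G$, each started uniformly.

First we bound the chance that a test detects $K_{A\cup B}$, using the standard estimate for walks on expanders [Ajtai, Komlós and Szemerédi, 1987]. Let $f$ be a vector supported on a set $C$ of at most $n/2$ nodes. Its projection on the constant vectors has squared norm at most $\|f\|^2/2$, so $|f^{\top}Tf|\le\rho\|f\|^2$. A walk therefore stays in $C$ with probability at most $(|C|/n)\rho^\ell$.

If a statement $(X,W,Y)$ of $M_G$ fails in $K_{A\cup B}$, the two walks lie in different components of $G-W$, one of which has at most $n/2$ nodes. Summing over components, this has probability at most $2\rho^\ell$. Hence the run on $M_G\cap K_{A\cup B}$ differs from the run on $M_G$ with probability at most
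$$2q\rho^\ell<\rho^{\ell/2}/4.\tag{5}$$

Now suppose that $h\le\mu n^2/(6(\ell+1))$. Let $A^+$ consist of $A$ and its neighbors in $H$. Every position of the walk is uniform, so
$$\mathbb E|A^+|\le(\ell+1)(1+2h/n)\le3(\ell+1)h/n\le\mu n/2 .$$
Thus $|A^+|\le\mu n$ with probability at least $1/2$. In that event $G-A^+$ has at least $n/2$ nodes and at least $3n/2-3\mu n$ links. Its average degree is then at least $3(1-2\mu)=3\sqrt\rho$.

A graph with $m$ nodes and average degree $\delta$ has at least $m\delta^\ell$ walks of $\ell$ steps [Blakley and Roy, 1965]. So $B$ avoids $A^+$ with conditional probability at least $\rho^{\ell/2}/2$. Altogether, with probability at least $\rho^{\ell/2}/4$, the sets $A$ and $B$ are disjoint and no link of $H$ crosses them.

By (5), for at least one such pair the procedure also returns $H$ on $M_G\cap K_{AB}$. But $H$ is not an I-map of that model. This contradiction shows that $h>\mu n^2/(6(\ell+1))$. QED.

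**Proof of (b):** We may assume that $n$ is large. Let $k$ be the largest integer with $2nd^{2k}\le q$, so that $k=\Theta(\log q)$.

Test $\langle u,v\rangle$ for all pairs, and let $G$ link the pairs that fail. If $G$ has a node of degree greater than $d$, return the complete graph. Otherwise test $\langle A,R(A)\rangle$ for every connected set $A$ of $G$ with fewer than $k$ nodes, and return the complete graph if any test fails. Neither of these exits is taken on a graphoid whose minimal I-map has degree at most $d$, since $G$ is then that I-map.

A connected set of $j$ nodes is traced by a walk of $2(j-1)$ steps. There are thus at most $nd^{2k}\le q/2$ nonempty connected sets of size at most $k$, and at most $q$ tests are made in all.

If the tests succeed, add links to $G$ until every pair of disjoint connected $k$-sets of $G$ is crossed. There are at most $q^2$ such pairs, and each is crossed by $k^2$ of the fewer than $n^2/2$ available links. Some link therefore crosses a fraction at least $2k^2/n^2$ of the pairs that remain. Choosing greedily adds at most $1+n^2(\ln q)/k^2$ links. Since $\log_2 q\le n$, the resulting graph $H$ has $O(n^2/\log q)$ links. Return $H$.

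To see that $H$ is an I-map, let $(A,B)$ be uncrossed in $H$ and put $W=V-AB$. Both $A$ and $B$ are unions of components of $G-W$. Any two components with at least $k$ nodes are joined in $H$, so one side, say $A$, consists of smaller components only. Each of these is detached by $W$, by its test and weak union. Lemma 2 gives $\langle A,B\rangle$, so no tie is uncrossed. QED.

## FUNCTIONAL DEPENDENCIES

So far the model has been accessible only through tests. A complete description does not by itself remove the difficulty. Call a causal network a *parity network* if each variable is a tuple of bits, and each bit is either a fresh fair coin or a sum modulo 2 of bits of the parents. Its distribution is uniform on a linear space, so any independence test can be answered in polynomial time by computing ranks.

**Theorem 6:** Finding a minimal undirected I-map of a given parity network is NP-hard, even if each variable has at most six bits and five parents.

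**Proof:** Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences of each variable [Tovey, 1984]. Given such a formula, build a graph $G$ as follows.

For each propositional variable, make a *left group* of two nodes, one for each of its literals. For each clause, make a *right group* with one node for each of its literals. Make every group a clique, and link all its members to a new *spine node* of its own. Join the left spine nodes in one path and the right spine nodes in another. Finally, link each left literal to the right occurrences of its negation. All degrees are at most five.

The distribution is the product of two independent layers. In the first, each link of $G$ carries a fair bit that is stored at both its ends. In the second, each node has one further bit. All spine nodes hold the same fair bit $\xi$, and the bits of each group are uniform subject to their sum being $\xi$.

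This is a parity network. Order the two spines first, each along its path, and the groups afterwards. The parents of a node are its earlier neighbors in $G$, except that the first right spine node has the first left spine node as its parent.

The graph $G$ is an I-map of the first layer, and every I-map of that layer contains $G$. So if $G$ is an I-map of the second layer, it is the only minimal I-map of the product. Otherwise it is not an I-map of the product at all.

The second layer is uniform on a linear space $\Lambda\subseteq\{0,1\}^V$. There, $\langle A,B\rangle$ holds exactly when every vector of $\Lambda$ supported in $AB$ remains in $\Lambda$ after its entries in $B$ are set to zero.

Suppose that the formula has a satisfying assignment. Let $A$ consist of the left spine and the true left literals. Let $B$ consist of the right spine and one true literal from each clause. No link crosses $(A,B)$. The indicator vector of $AB$ lies in $\Lambda$, and that of $A$ does not. So $G$ is not an I-map.

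Suppose instead that the formula is unsatisfiable. Let $(A,B)$ be uncrossed, and let $x\in\Lambda$ be supported in $AB$.

**case-1:** The spine bit of $x$ is 0. Then each group has an even number of ones. A group is a clique, so its ones lie all in $A$ or all in $B$. Setting the entries in $B$ to zero leaves a vector of $\Lambda$.

**case-2:** The spine bit of $x$ is 1. Then the support contains both spines and meets every group. Choosing one supported node in each group selects an assignment and one literal of each clause. Some selected clause literal is false under that assignment, so the support contains a link from the left to the right. The support is therefore connected, and lies wholly in $A$ or wholly in $B$. Again the resulting vector is in $\Lambda$.

Hence any minimal I-map equals $G$ if and only if the formula is unsatisfiable. QED.

There is one form of input for which an effective method always exists. Its proof uses the familiar description of independence by cross-product equations (see [Geiger, Meek and Sturmfels, 2006]).

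**Theorem 7:** Suppose that a relation is given by listing its rows, or a distribution by listing its possible configurations with their rational probabilities. Then a minimal I-map can be found in time polynomial in the length of the input.

**Proof:** Let $P$ be the probability function, or the indicator function of the relation. For configurations $x$ and $y$, let $x^C$ and $y^C$ result from exchanging their values on $C$. The statement $\langle A,B\rangle$ holds exactly when
$$P(x)P(y)=P(x^A)P(y^A)$$
for all listed $x$ and $y$ that agree outside $AB$. Listed pairs suffice because exchanging twice restores the pair.

Let $D(x,y)$ be the set on which $x$ and $y$ differ. We claim that $G$ is an I-map if and only if $P(x)P(y)=P(x^C)P(y^C)$ for all listed $x,y$ and every component $C$ of the subgraph induced on $D(x,y)$.

The condition is necessary, because $(C,D(x,y)-C)$ is uncrossed. For sufficiency, let $(A,B)$ be uncrossed and let listed $x$ and $y$ agree outside $AB$. Then $A\cap D(x,y)$ is a union of components. Exchange these one at a time. Each step preserves the positive product and the set of differences, so the condition applies again at the next step. This proves $\langle A,B\rangle$.

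With $m$ rows the condition consists of at most $m^2n$ equations, and pruning checks it $\binom n2$ times. QED.

## CONCLUSIONS

This paper shows that the remark of [Verma and Pearl, 1988] is correct when a model is known through independence tests. It is also correct for parity networks unless P = NP, but it does not extend to tables listed row by row.

Among theories, the intersection axiom is stronger than effective construction requires. The exact requirement is some level of (3), and the first level obeyed fixes the exponent of the cost to within one. Distributions and relations obey no level. For them the cost is governed by the number of minimal separators, and even a sparse I-map can require exponentially many tests, whereas a minimal directed I-map always takes polynomially many.

Two quantities are not determined here. One is the exact exponent, between $k$ and $k+1$, for a theory of order $k$. The other is the growth rate of $s(n)$, which by Theorem 4 is also the growth rate of the cost for distributions and databases.

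## REFERENCES

Ajtai, M., Komlós, J. and Szemerédi, E. (1987). Deterministic simulation in LOGSPACE. *Proc. 19th STOC*.

Beeri, C., Fagin, R. and Howard, J. H. (1977). A complete axiomatization for functional and multivalued dependencies in database relations. *Proc. ACM SIGMOD*.

Blakley, G. R. and Roy, P. (1965). A Hölder type inequality for symmetric matrices with nonnegative entries. *Proc. Amer. Math. Soc.* 16.

Bordenave, C. (2020). A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Ann. Sci. Éc. Norm. Supér.* 53.

Dawid, A. P. (1979). Conditional independence in statistical theory. *J. Roy. Statist. Soc. B* 41.

Fagin, R. (1977). Multivalued dependencies and a new normal form for relational databases. *ACM Trans. Database Systems* 2.

Fagin, R. (1982). Horn clauses and database dependencies. *J. ACM* 29.

Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N. and Zwiernik, P. (2017). Total positivity in Markov structures. *Ann. Statist.* 45.

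Fomin, F. V. and Villanger, Y. (2012). Treewidth computation and extremal combinatorics. *Combinatorica* 32.

Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.

Gaspers, S. and Mackenzie, S. (2018). On the number of minimal separators in graphs. *J. Graph Theory* 87.

Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. *Ann. Statist.* 34.

Geiger, D., Paz, A. and Pearl, J. (1994). On testing whether an embedded Bayesian network represents a probability model. *Proc. 10th UAI*; arXiv:1302.6809.

Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* 21.

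Kloks, T. and Kratsch, D. (1998). Listing all minimal separators of a graph. *SIAM J. Comput.* 27.

Korhonen, T., Fomin, F. V. and Parviainen, P. (2024). Structural perspective on constraint-based learning of Markov networks. arXiv:2403.08562.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Matúš, F. (1992). On equivalence of Markov properties over undirected graphs. *J. Appl. Probab.* 29.

Pearl, J. and Paz, A. (1985). Graphoids: a graph-based logic for reasoning about relevance relations. Technical report, UCLA Computer Science Department.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8.

Verma, T. and Pearl, J. (1988). Causal networks: semantics and expressiveness. *Proc. 4th Workshop on Uncertainty in AI*; arXiv:1304.2379.

Zhang, J., Shiragur, K. and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
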